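# ANALYTICITY OF WEIGHTED CENTRAL PATHS WITHOUT STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove two groups of results on central paths at their limit points. First, for a linear objective with bounded sublevel sets over a convex region, all self-concordant barriers with rational gradients give central paths with the same ramification index $\rho$. This index equals one exactly when strict complementarity holds. Second, for every primal-dual strictly feasible semidefinite program, the Cholesky weighted centers are jointly analytic in the weights and in the $\rho$-th root of the barrier parameter, up to and including the limit points. No smaller index works for any choice of weights. The case $\rho=1$ is a theorem of Chua. We prove the same statements for the Alizadeh–Haeberly–Overton weighted centers, and we determine exactly where the extended Cholesky weighted centers are analytic.

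*Key words and phrases.* semidefinite programming, homogeneous cone programming, weighted center, self-concordant barrier, ramification index.

## 1. Introduction

This paper starts from the work of Halická [9], Preiß and Stoer [16], Lu and Monteiro [12], and Chua [5] on central paths in semidefinite programming (SDP). Assuming strict complementarity, these authors show that the central path, or a weighted version of it, is analytic in the barrier parameter $\nu$ at $\nu=0$. The papers [12, 16] treat the Alizadeh–Haeberly–Overton (AHO) weighted centers. The main theorem of [5], its Theorem 9, says that the Cholesky weighted centers are jointly analytic in $\nu\ge0$ and the weights. Theorems 11 and 12 there cover certain changes of basis and homogeneous cones.

When strict complementarity fails, the central path of an SDP problem is not analytic at $\nu=0$ [6]. One then looks for a substitution $\nu=t^k$ that restores analyticity. The least such $k$ is the *ramification index* of the path. The closest earlier results are the following.

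1. For sufficient linear complementarity problems, $k=2$ works (Stoer and Wechs [20]).
2. For the unweighted central path of SDP, some $k$ works, and the least one can be bounded in terms of the dimensions (Basu and Mohammad-Nezhad [2]).
3. For AHO weighted paths with weights in a ball around the identity, a common $k$ works (Mohammad-Nezhad, Sampourmahani and Terlaky [13, Theorem 1]). Those authors remark that their proof can be extended to all weights. They also point out that their theorem asserts neither joint analyticity nor derivative bounds uniform in the weights.

These results for SDP do not say whether the index depends on the weights or on the barrier, nor whether joint analyticity survives without strict complementarity. We answer both questions.

In Section 2 we minimize a linear function with bounded sublevel sets over a convex region. We show that all self-concordant barriers with rational gradients yield the same index $\rho$ (Theorem 5), and that $\rho=1$ is equivalent to strict complementarity (Theorem 7). For barriers $-\sum_i w_i\log p_i$, with polynomials $p_i$ and weights ranging over an open set, we prove joint analyticity in $\nu^{1/\rho}$ and $w$ (Theorem 9).

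Section 3 treats primal-dual strictly feasible conic problems. Theorem 12 is our improvement of [5, Theorem 9]: without strict complementarity, the Cholesky weighted centers are jointly analytic in $\nu^{1/\rho}$ and the weights, and every weighted path has index exactly $\rho$. Theorems 10 and 14 strengthen [5, Theorems 12 and 11] respectively. Theorem 16 gives the conclusions of Theorem 12 for AHO centers, and so strengthens [13, Theorem 1].

Several ideas are borrowed. Rescaling the variables before applying the Implicit Function Theorem is the technique of [5, 9, 12, 16, 20]. That central paths of different self-concordant barriers stay close together was used for linear programming in [1]. Running Newton's method on power series is classical [11]. Our main step combines the last two ideas. Self-concordance controls Newton's method uniformly up to the boundary, while rational Newton steps cannot create fractional powers.

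**Notations and conventions.** We write $\mathbb S^n$, $\mathbb S^n_{++}$ and $\mathbb D^n_{++}$ for the symmetric, positive definite and positive diagonal matrices, and $A\bullet B=\operatorname{tr}(A^TB)$. The lower triangular Cholesky factor of $X\in\mathbb S^n_{++}$ is $L_X$. The letter $C$ denotes a positive constant that may change from line to line.

An *arc* is a function $u(t)$ defined for small $t>0$. It is *analytic* if it is given by a convergent power series at $0$. It is *meromorphic* if $t^Nu(t)$ is analytic for some integer $N$, and *Puiseux* if $u(t^q)$ is meromorphic for some positive integer $q$. The last two classes are closed under rational operations, and semialgebraic arcs are Puiseux [3].

A bounded Puiseux arc has a limit $u(0)$, and $u(t)-u(0)=O(t^\delta)$ for some $\delta>0$. Its ramification index is the least common denominator of the exponents in its series. Thus $u(t^k)$ is analytic exactly when this index divides $k$.

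As in [5], a map of $(t,v)$ defined for $t\geq0$ is *analytic at* $(0,v_0)$ if it agrees near that point with a real analytic map defined on a full neighborhood. We use the following consequence of Taylor expansion.

**(D)** If $g(t,v)$ is analytic near $(0,v_0)$ and $g(t,v)=O(t^m)$ as $t\downarrow0$ for each fixed $v$, where $m\ge 0$ is an integer, then $t^{-m}g(t,v)$ extends analytically to $(0,v_0)$.

## 2. Analyticity of Central Paths

Let $\Omega\subseteq\mathbb R^d$ be nonempty, open and convex. Consider
$$\min\{c^Tx: x\in \operatorname{cl}\Omega\},\tag{2.1}$$
and assume that all sublevel sets of the objective on $\operatorname{cl}\Omega$ are bounded. Then $\Omega$ contains no line, and the optimal set $\mathcal O$ is nonempty and compact. Let $\ell(x)$ be $c^Tx$ minus the optimal value. By convexity,
$$\|y\|\le C(1+\ell(y))\qquad(y\in\operatorname{cl}\Omega).\tag{2.2}$$

### 2.1. Barriers and Centered Arcs

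A *barrier* for an open convex set is a convex $C^3$ function $F$ on it that tends to infinity at the boundary and satisfies, for some constants $M$ and $\vartheta$,
$$|D^3F(x)[h,h,h]|\le 2M\|h\|_x^3,\qquad |DF(x)[h]|\le\sqrt\vartheta\,\|h\|_x .$$
Here $\|h\|_x^2=h^T\nabla^2F(x)h$. The barrier is *standard* if $M=1$. It is *rational* if $q\nabla F$ is polynomial for some polynomial $q$ without zeros on the set.

Every barrier has a standard positive multiple. Passing to that multiple only rescales the path parameter, so in arguments about a single barrier we assume that it is standard.

Let $F$ be a standard barrier for $\Omega$, and let $f$ be $F$ plus an affine function. We use the following known facts [15, Sections 4.1–4.2], [17, Section 2.2]. In them, $x\in\Omega$ and $r=\|y-x\|_x$.

**(S1)** The Hessian is positive definite. If $r<1$, then $y\in\Omega$, $\|h\|_y\le\|h\|_x/(1-r)$ for all $h$, and
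$$f(y)\le f(x)+Df(x)[y-x]-r-\log(1-r).$$

**(S2)** If $y\in\Omega$, then $(DF(y)-DF(x))[y-x]\ge r^2/(1+r)$.

**(S3)** If $y\in\operatorname{cl}\Omega$, then $DF(x)[y-x]\le\vartheta$.

**(S4)** If $x$ minimizes $f$ and $r<1/4$, then the Newton iterate $y^+=y-\nabla^2f(y)^{-1}\nabla f(y)$ satisfies $\|y^+-x\|_x\le4r^2$.

By (S3), $F$ decreases at most logarithmically along rays from a fixed point. In view of (2.2), $\ell/\nu+F$ therefore has a unique minimizer $x_F(\nu)$ for each $\nu>0$. These points form the *central path* of $F$, and they are characterized by $c=-\nu\nabla F(x)$.

Suppose that $F$ is rational. Since $\nabla F$ is unbounded near each boundary point, $q$ vanishes on the boundary of $\Omega$. So $\Omega$ is a connected component of $\{q\ne0\}$ and is semialgebraic. It follows that $x_F$ is a Puiseux arc.

To compare different barriers we use the norm
$$|h|_x=\inf\{\alpha>0: x\pm h/\alpha\in\Omega\},$$
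which depends only on $\Omega$. The next lemma collects standard estimates.

**Lemma 1.** *Let $F$ be a standard barrier for $\Omega$ and let $x\in\Omega$.*

*(a) $\|y-x\|_x\le2\vartheta+2-DF(x)[y-x]$ for all $y\in\operatorname{cl}\Omega$.*

*(b) $|h|_x\le\|h\|_x$ and $|DF(x)[h]|\le\vartheta|h|_x$ for all $h$.*

*(c) $|F(y)-F(x)|\le\vartheta\max\{|y-x|_x,|y-x|_y\}$ for all $y\in\Omega$. In particular, $|F(y)-F(x)|\le\vartheta$ if $|y-x|_x\le1/2$.*

*Proof.* Put $h=y-x$ and $r=\|h\|_x$. By (S3) and (S2),
$$2\vartheta\ge DF(x+h/2)[h]\ge DF(x)[h]+\frac{r^2}{2+r}\ge DF(x)[h]+r-2.$$
This is (a). Part (b) follows from (S1) and (S3). The first statement of (c) follows from (b) and convexity. If $|h|_x\le1/2$, then $y\pm h\in\operatorname{cl}\Omega$, so $|h|_y\le1$. This gives the second statement. □

The following notion of proximity to the central path involves no barrier.

**Definition 2.** Let $k$ be a positive integer. An arc $a$ in $\Omega$ is *$k$-centered* if there is a constant $C$ such that, for all small $t$,
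$$\ell(a(t))\le Ct^k\quad\text{and}\quad |y-a(t)|_{a(t)}\le C\bigl(1+t^{-k}\ell(y)\bigr)\ \text{ for all }y\in\operatorname{cl}\Omega.$$

**Lemma 3.** *Let $F$ be a barrier for $\Omega$, and let $a$ and $b$ be $k$-centered arcs.*

*(a) The arc $x_F(t^k)$ is $k$-centered.*

*(b) $F(a(t))-F(b(t))=O(1)$.*

*(c) $\|h\|\le C|h|_{a(t)}$ for all $h$ and all small $t$.*

*Proof.* At $x=x_F(\nu)$ we have $-DF(x)[y-x]=(\ell(y)-\ell(x))/\nu$. Taking $y\in\mathcal O$ in (S3) gives $\ell(x)\le\vartheta\nu$. Lemma 1(a,b) gives $|y-x|_x\le2\vartheta+2+\ell(y)/\nu$. This proves (a).

By Definition 2, both $|a-b|_a$ and $|a-b|_b$ are bounded. So (b) follows from Lemma 1(c).

If $a\pm h\in\Omega$, then $\ell(a\pm h)\le2\ell(a)$ because $\ell\geq0$ on $\Omega$. Hence $\|h\|\le C$ by (2.2), which proves (c). □

### 2.2. Independence of the Barrier

The next lemma is the key step of the paper.

**Lemma 4.** *If $F$ is a rational barrier for $\Omega$ and some analytic arc $a$ is $k$-centered, then $z(t)=x_F(t^k)$ is an analytic arc.*

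*Proof.* Put
$$f_t=t^{-k}\ell+F,\qquad n_t(y)=-\nabla^2F(y)^{-1}\nabla f_t(y),\qquad\lambda_t(y)=\|n_t(y)\|_y.$$
Since $F$ is rational, $n_t(y(t))$ and $\lambda_t(y(t))^2$ are meromorphic whenever $y$ is a meromorphic arc in $\Omega$.

*Step 1: for each $\varepsilon>0$, some meromorphic arc $y$ satisfies $\|y-z\|_z\le\varepsilon$ for all small $t$.*

We damp Newton's method by a rational factor:
$$y_0=a,\qquad y_{j+1}=y_j+\frac{n_t(y_j)}{1+\lambda_j^2},\qquad\lambda_j=\lambda_t(y_j).$$
The step has local length $r_j=\lambda_j/(1+\lambda_j^2)\le\min\{\lambda_j,1/2\}$. So every $y_j$ is a meromorphic arc in $\Omega$. Since $-r-\log(1-r)\le5r^2/6$ on $[0,1/2]$, (S1) gives
$$f_t(y_j)-f_t(y_{j+1})\ge\lambda_jr_j-\tfrac56r_j^2\ge\frac{\lambda_j^2}{6(1+\lambda_j^2)}.$$
By Lemma 3(a,b), $f_t(a)-f_t(z)\le C$. As $z$ minimizes $f_t$, we obtain
$$\sum_{j<J}\frac{\lambda_j^2}{1+\lambda_j^2}\le6C\quad\text{for every }J.$$
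Each $\lambda_j$ has a limit $\bar\lambda_j\in[0,\infty]$ as $t\downarrow0$. Letting $t\downarrow0$ and then $J\to\infty$ shows that $\bar\lambda_j\to0$.

Now let $\lambda_j<1/2$ and $r=\|y_j-z\|_{y_j}$. Then (S2) gives $\lambda_jr\ge r^2/(1+r)$, so $r\le\lambda_j/(1-\lambda_j)$. By (S1), $\|y_j-z\|_z\le\lambda_j/(1-2\lambda_j)$. Taking $j$ large completes Step 1.

*Step 2: some meromorphic arc $u_0$ satisfies $\|u_0-z\|_z=O(t^\delta)$ with $\delta>0$.*

Let $T(t)$ be the positive definite square root of $\nabla^2F(z(t))$. This is a semialgebraic arc. The meromorphic arcs $y$ in $\mathbb R^d$ for which $T(y-z)$ is bounded form a real affine space. On this space the map
$$y\mapsto\lim_{t\downarrow0}T(t)(y(t)-z(t))$$
is well defined, because $T(y-z)$ is a bounded Puiseux arc. The map is affine, so its image is an affine subspace of $\mathbb R^d$ and is closed. By Step 1 the image has points arbitrarily near $0$, so it contains $0$. Any preimage $u_0$ of $0$ has the required property.

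*Step 3: the series of $z$ has only integer exponents.*

Define $u_{j+1}=u_j+n_t(u_j)$. By (S1) and (S4), each $u_j$ is a meromorphic arc in $\Omega$ with $\|u_j-z\|_z=O(t^{2^j\delta})$. Lemmas 1(b) and 3(c) give the same bound for $\|u_j-z\|$. So the series of $z$ has no fractional exponent below $2^j\delta$. Since $j$ is arbitrary and $z$ is bounded, $z$ is analytic. □

**Theorem 5.** *Suppose that $\Omega$ has a rational barrier. There is a positive integer $\rho$, depending only on $\Omega$ and $c$, such that the central path of every rational barrier for $\Omega$ has ramification index $\rho$. An analytic $k$-centered arc exists if and only if $\rho$ divides $k$.*

*Proof.* Let $F$ be rational. By Lemmas 3(a) and 4, $x_F(t^k)$ is analytic if and only if an analytic $k$-centered arc exists. The first condition says that the index of $x_F$ divides $k$. The second does not involve $F$. □

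We call $\rho$ the *index of the problem*. The next example shows that "rational" cannot be weakened to "algebraic".

**Example 6.** Minimize $v$ over $\Omega=\{(u,v):v>u^2\}$. The rational barrier $F=-\log(v-u^2)$ has central path $(0,\nu)$, so $\rho=1$.

In the local norm of $F$ at $x=(u,v)$ we have $|h_u|\le\sqrt v\|h\|_x$ and $|h_v|\le v\|h\|_x$. Hence $\phi=u/\sqrt v$ satisfies $|D^j\phi(x)[h,\dots,h]|\le C\|h\|_x^j$ for $0\le j\le3$. So $G=F+\varepsilon\phi$ is a barrier with algebraic gradient when $\varepsilon>0$ is small.

By scaling, its central path is $(u_1\sqrt\nu,\,v_1\nu)$ for some constants $u_1,v_1$. Here $u_1\ne0$, because $\partial G/\partial u\neq0$ when $u=0$. This path has index $2$.

### 2.3. Strict Complementarity and the Lipschitzian Bound

For $x\in\operatorname{cl}\Omega$, let $N(x)=\{g:g^T(y-x)\ge0\text{ for all }y\in\Omega\}$. We call (2.1) *strictly complementary* if $c\in\operatorname{relint}N(x^*)$ for some $x^*\in\mathcal O$. Section 3.1 shows that this agrees with the usual notion for conic problems.

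**Theorem 7.** *Suppose that $\Omega$ has a rational barrier. The following are equivalent.*

*(i) Problem (2.1) is strictly complementary.*

*(ii) $\rho=1$.*

*(iii) Some barrier $G$ for $\Omega$ satisfies $\liminf_{\nu\downarrow0}\operatorname{dist}(x_G(\nu),\mathcal O)/\nu<\infty$.*

*If $x^*\in\mathcal O$ satisfies $c\in\operatorname{relint}N(x^*)$, then $a(t)=(1-t)x^*+t\hat x$ is $1$-centered for every $\hat x\in\Omega$.*

*Proof.* We first prove the last statement, which gives (i)⇒(ii) by Theorem 5. Let $F$ be a standard rational barrier and put $g(t)=-\nabla F(a(t))$. The set $\Omega$ contains a ball about $a(t)$ with radius proportional to $t$. So $g(t)=O(1/t)$ by Lemma 1(b). Since $g$ is a rational function of $t$,
$$g(t)=g_0/t+O(1)$$
for some vector $g_0$. By (S3), $tg(t)^T(y-a(t))\ge-t\vartheta$ for $y\in\Omega$, and therefore $g_0\in N(x^*)$.

As $c\in\operatorname{relint}N(x^*)$, we have $\kappa c-g_0\in N(x^*)$ for some $\kappa>0$. Thus, for $y\in\operatorname{cl}\Omega$,
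$$g_0^T(y-a(t))\le g_0^T(y-x^*)\le\kappa\ell(y).$$
Lemma 1(a,b) and (2.2) now give
$$|y-a(t)|_{a(t)}\le2\vartheta+2+\kappa\ell(y)/t+C(1+\ell(y)).$$
Also $\ell(a(t))=t\ell(\hat x)$. Hence $a$ is $1$-centered.

For (ii)⇒(iii), take any rational barrier.

For (iii)⇒(i), choose $x^*\in\operatorname{relint}\mathcal O$ and $g\in\operatorname{relint}N(x^*)$. The affine function $\psi(y)=g^T(y-x^*)$ is nonnegative on $\operatorname{cl}\Omega$, and so it vanishes on $\mathcal O$. Hence $x=x_G(\nu)$ satisfies $\psi(x)\le C\nu$ along a sequence $\nu\downarrow0$. Nonnegativity of $\psi$ also gives $|g^Th|\le\psi(x)|h|_x$ for all $h$. By Lemma 3(a), along that sequence,
$$\psi(y)\le\psi(x)(1+|y-x|_x)\le C(\nu+\ell(y))\qquad(y\in\Omega).$$
In the limit, $Cc-g\in N(x^*)$. Therefore $Cc=g+(Cc-g)\in\operatorname{relint}N(x^*)$. □

### 2.4. Dependence on the Weights

We now let the barrier vary in a family. The parameter $\theta$ will accommodate changes of basis.

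**Assumption 8.** The set $\mathcal W\subseteq\mathbb R^r$ is nonempty and open, and $\mathcal M$ is a real analytic manifold, possibly a point. The functions $p_1(x,\theta),\dots,p_r(x,\theta)$ are polynomials in $x$ with coefficients analytic on $\mathcal M$, and they are positive on $\Omega\times\mathcal M$. For every $(w,\theta)\in\mathcal W\times\mathcal M$,
$$F_{w,\theta}=-\sum_{i=1}^r w_i\log p_i(\cdot,\theta)$$
is a barrier for $\Omega$.

These barriers are rational. Write $x(\nu,w,\theta)$ for their central paths, extended to $\nu=0$ by taking limits. Fix an analytic $\rho$-centered arc $a$, and let $m_i(\theta)$ be the order of vanishing of $p_i(a(t),\theta)$ at $t=0$.

For small $\varepsilon>0$, the function $\varepsilon\log p_i(\cdot,\theta)=F_{w,\theta}-F_{w+\varepsilon e_i,\theta}$ is a difference of two barriers. Lemmas 3(b) and 1(c) therefore show that, for each fixed $\theta$,
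$$p_i(b(t)+h(t),\theta)=\Theta(t^{m_i(\theta)})\quad\text{if $b$ is $\rho$-centered and }|h(t)|_{b(t)}\le\tfrac12.\tag{2.3}$$
In particular, $m_i(\theta)$ does not depend on the choice of $a$.

**Theorem 9.** *Under Assumption 8, the map*
$$(t,w,\theta)\in\mathbb R_+\times\mathcal W\times\mathcal M\mapsto x(t^\rho,w,\theta)$$
*is analytic wherever $t>0$. It is analytic at $(0,w_0,\theta_0)$ if and only if $m_1,\dots,m_r$ are constant near $\theta_0$. In particular, it is analytic everywhere when $\mathcal M$ is a point.*

*Proof.* For $t>0$, apply the analytic Implicit Function Theorem to $c+t^\rho\nabla F_{w,\theta}(x)=0$.

*Sufficiency.* By Theorem 5, $z(t)=x(t^\rho,w_0,\theta_0)$ is analytic. So $H(t)=\nabla^2F_{w_0,\theta_0}(z(t))$ is meromorphic. Symmetric Gaussian elimination gives a meromorphic matrix $B(t)$ for which $B^THB$ is diagonal with positive entries. After the substitution $t=\tau^2$, these entries have meromorphic square roots. We thus obtain a meromorphic matrix $A(\tau)$ with
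$$A(\tau)^TH(\tau^2)A(\tau)=I.$$
By Lemma 1(b), $|A(\tau)\xi|_{z(\tau^2)}\le C\|\xi\|$. By Lemma 3(c), $A$ is bounded, and hence analytic.

Put $y(\tau,\xi)=z(\tau^2)+A(\tau)\xi$. Restrict $\xi$ to a ball about $0$ on which $|A(\tau)\xi|_{z(\tau^2)}\le1/2$. For small $\tau>0$ we then have $y(\tau,\pm\xi)\in\Omega$, and so
$$0\le\ell(y(\tau,\xi))\le2\ell(z(\tau^2))=O(\tau^{2\rho}).$$
Using this bound, (2.3), (D) and the constancy of the $m_i$, we can write
$$\ell(y(\tau,\xi))=\tau^{2\rho}q_0(\tau,\xi),\qquad p_i(y(\tau,\xi),\theta)=\tau^{2m_i}q_i(\tau,\xi,\theta).$$
Here all $q_i$ are analytic near $(0,0,\theta_0)$, and $q_i(0,0,\theta_0)>0$ for $i\ge1$. Hence
$$\Phi(\tau,\xi,w,\theta)=q_0-\sum_{i=1}^r w_i\log q_i$$
is analytic near $(0,0,w_0,\theta_0)$.

For $\tau>0$, $\Phi$ differs from $\tau^{-2\rho}\ell(y)+F_{w,\theta}(y)$ by a term independent of $\xi$. Consequently
$$\nabla_\xi\Phi(\tau,0,w_0,\theta_0)=0,\qquad\nabla^2_\xi\Phi(\tau,0,w_0,\theta_0)=I$$
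for $\tau>0$, and by continuity also for $\tau=0$. The Implicit Function Theorem gives an analytic solution $\xi(\tau,w,\theta)$ of $\nabla_\xi\Phi=0$ with $\xi(0,w_0,\theta_0)=0$. Since $A(\tau)$ is invertible for $\tau>0$, convexity gives
$$y(\tau,\xi(\tau,w,\theta))=x(\tau^{2\rho},w,\theta)$$
for $\tau>0$. Taking limits extends this identity to $\tau=0$.

The left side is jointly analytic. For each fixed $(w,\theta)$, Theorem 5 shows that its Taylor series in $\tau$ has only even powers. Its odd coefficients therefore vanish identically, and it is an analytic function of $(\tau^2,w,\theta)$.

*Necessity.* Fix $(w,\theta)$ and consider the analytic arc $z(t)=x(t^\rho,w,\theta)$. From $c=-t^\rho\nabla F_{w,\theta}(z)$ and (2.3),
$$\frac{d}{dt}\ell(z(t))=t^\rho\sum_iw_i\frac{d}{dt}\log p_i(z(t),\theta)=t^{\rho-1}\sum_iw_im_i(\theta)+O(t^\rho).$$
If the map is analytic at $(0,w_0,\theta_0)$, then the coefficient $\sum_iw_im_i(\theta)$ is analytic near $(w_0,\theta_0)$. Its derivative with respect to $w_i$ is the integer $m_i(\theta)$, which must then be constant near $\theta_0$. □

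## 3. Weighted Centers for Conic Programming

Let $K$ be an open convex cone with pointed closure, and let $K^*$ be the interior of its dual cone. Given a subspace $\mathcal L$ and points $\hat x\in K$ and $\hat s\in K^*$, consider the strictly feasible pair
$$\inf\{\hat s^Tx:x\in(\mathcal L+\hat x)\cap\operatorname{cl}K\},\qquad\inf\{\hat x^Ts:s\in(\mathcal L^\perp+\hat s)\cap\operatorname{cl}K^*\}.\tag{3.1}$$
The primal problem has the form (2.1), with $\Omega=(\mathcal L+\hat x)\cap K$ viewed inside its affine hull. The vector $c$ is the projection of $\hat s$ onto $\mathcal L$. A barrier $F$ for $K$ restricts to a barrier for $\Omega$, and its dual central path is $s_F(\nu)=-\nu\nabla F(x_F(\nu))\in\mathcal L^\perp+\hat s$.

Applying (S3) on $K$ gives $s_F\in\operatorname{cl}K^*$ and $x_F^Ts_F=O(\nu)$. Every feasible pair satisfies $(x-\hat x)^T(s-\hat s)=0$, and so
$$\hat x^Ts\le\hat x^T\hat s+x^Ts.\tag{3.2}$$
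Thus $s_F(\nu)$ is bounded as $\nu\downarrow0$.

### 3.1. Application to Homogeneous and Other Cones

A feasible pair $(x^*,s^*)$ is *strictly complementary* if $s^*$ lies in the relative interior of $\operatorname{cl}K^*\cap(x^*)^\perp$. For SDP this means $X^*S^*=0$ and $X^*+S^*\succ0$.

By strict feasibility, $N(x^*)$ is the projection of $\operatorname{cl}K^*\cap(x^*)^\perp$ onto $\mathcal L$ [18, Corollary 23.8.1]. Linear maps commute with taking relative interiors [18, Theorem 6.6]. So a strictly complementary pair exists exactly when the primal problem is strictly complementary in the sense of Section 2.3.

**Theorem 10.** *Suppose that $K$ has a rational barrier, and let $\rho$ be the index of the primal problem in (3.1).*

*(a) For every rational barrier $F$ for $K$, the path $(x_F,s_F)$ has ramification index $\rho$. Moreover, $\rho=1$ if and only if (3.1) has a strictly complementary pair.*

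*(b) If Assumption 8 holds with $K$ in place of $\Omega$, then Theorem 9 holds for the primal-dual centers $(x,s)(t^\rho,w,\theta)$.*

*Proof.* The arc $s_F(t^\rho)$ is meromorphic and bounded, hence analytic. So (a) follows from Theorems 5 and 7.

For (b), only the analyticity of $s$ at $t=0$ needs proof, when the $m_i$ are locally constant. By Theorem 9, (2.3) and (D), each $p_i(x(t^\rho,w,\theta),\theta)$ is locally $t^{m_i}$ times a positive analytic function. Since $s=t^\rho\sum_iw_i\nabla p_i/p_i$, the map $t^Ns$ is jointly analytic for some $N$. As $s$ is bounded for each fixed $(w,\theta)$, (D) completes the proof. □

The optimal barrier of a homogeneous cone [8] is a linear combination of logarithms of polynomials that are positive on the cone. It is therefore rational. So Theorem 10(a) contains [5, Theorem 12] and its converse, and extends both to every rational barrier for the cone. It also applies to the barriers $-\log p$ of hyperbolicity cones [7]. No semidefinite representation of the cone is needed.

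### 3.2. Cholesky Weighted Centers for SDP

From now on $K=K^*=\mathbb S^n_{++}$. By Theorem 10, $\rho$ is the ramification index of the ordinary central path.

For $\nu>0$ and $D\in\mathbb D^n_{++}$, the *Cholesky weighted center* $(X(\nu,D),S(\nu,D))$ is the strictly feasible pair with
$$L_X^TSL_X=\nu D.$$
These centers and the associated function
$$F_D(X)=-\sum_{i=1}^nD_{ii}\log(L_X)_{ii}^2$$
come from [4]. For completeness we verify the properties that we need.

**Lemma 11.** *For every $D\in\mathbb D^n_{++}$, the function $F_D$ is a barrier for $\mathbb S^n_{++}$, and $-\nabla F_D(X)=L_X^{-T}DL_X^{-1}$.*

*Proof.* The Schur complement formula gives $(L_{I+H})_{ii}^2=1+H_{ii}-\sum_{j<i}H_{ij}^2+O(\|H\|^3)$. Hence
$$F_D(I+H)=-D\bullet H+\frac12\sum_iD_{ii}\Bigl(H_{ii}^2+2\sum_{j<i}H_{ij}^2\Bigr)+O(\|H\|^3).$$
The Hessian at $I$ is positive definite, so the two barrier inequalities hold at $I$ for some $M$ and $\vartheta$.

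For lower triangular $L$ with positive diagonal, $F_D(LXL^T)-F_D(X)$ is constant in $X$. These congruences act transitively on $\mathbb S^n_{++}$. So convexity, the barrier inequalities and the gradient formula hold everywhere.

As $X$ approaches a singular matrix, the numbers $(L_X)_{ii}^2$ stay bounded and their product tends to zero. Hence $F_D(X)\to\infty$. □

We can now prove the main result on weighted centers.

**Theorem 12.** *Let (3.1) be any primal-dual strictly feasible pair of SDP problems, and let $\rho$ be the ramification index of its ordinary central path. Every Cholesky weighted central path converges and has ramification index exactly $\rho$. With the limits as values at $t=0$, the map*
$$(t,D)\in\mathbb R_+\times\mathbb D^n_{++}\mapsto\bigl(X(t^\rho,D),S(t^\rho,D)\bigr)$$
*is analytic. Finally, $\rho=1$ if and only if strictly complementary solutions exist.*

*Proof.* By Lemma 11, the centrality equation is $S=-\nu\nabla F_D(X)$. Let $\Delta_i$ be the $i$-th leading principal minor, with $\Delta_0=1$. Since $(L_X)_{ii}^2=\Delta_i(X)/\Delta_{i-1}(X)$,
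$$F_D=-\sum_{i=1}^nw_i\log\Delta_i,\qquad w_i=D_{ii}-D_{i+1,i+1},\qquad D_{n+1,n+1}:=0.$$
The map $D\mapsto w$ is a linear isomorphism, so $w$ ranges over an open set. Thus Assumption 8 holds with $\mathcal M$ a point, and Theorem 10 applies. □

**Example 13.** Let the primal feasible matrices and the objective be
$$X=\begin{bmatrix}1&u&0\\u&v&0\\0&0&u\end{bmatrix}\succeq0,\qquad\hat S=\begin{bmatrix}1&-1/2&0\\-1/2&1&0\\0&0&1\end{bmatrix}.$$
Then $\hat S\bullet X=1+v$ and $F_D=-D_{22}\log(v-u^2)-D_{33}\log u$. The weighted center is
$$u=\sqrt{\nu D_{33}/2},\qquad v=\nu(D_{22}+D_{33}/2).$$
Here $\rho=2$. No weighted path is analytic in $\nu$ at $0$, but the whole family is analytic in $(\sqrt\nu,D)$.

### 3.3. Extended Weighted Centers for SDP

For an invertible matrix $P$, the *extended Cholesky weighted center* $(X,S)(\nu,D,P)$ of [4, 5] is the strictly feasible pair with
$$L_{P^TXP}^T\,P^{-1}SP^{-T}L_{P^TXP}=\nu D.$$
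Let $m_i(P)$ be the order of vanishing of $\Delta_i(P^TX(t^\rho,I)P)$ at $t=0$.

**Theorem 14.** *For the SDP pair (3.1), every extended Cholesky weighted central path has ramification index $\rho$. Moreover, the following hold.*

*(a) Let $\mathcal M$ be an analytic submanifold of $GL_n(\mathbb R)$. The map $(t,D,P)\mapsto(X,S)(t^\rho,D,P)$ on $\mathbb R_+\times\mathbb D^n_{++}\times\mathcal M$ is analytic at $(0,D,P)$ if and only if all $m_i$ are constant near $P$ in $\mathcal M$.*

*(b) For $\mathcal M=GL_n(\mathbb R)$, this happens if and only if every $m_i$ attains its minimum at $P$. Such matrices form a dense open set.*

*(c) If $(X^*,S^*)$ is a strictly complementary pair, then $m_i(P)=i-\operatorname{rank}(X^*P_i)$, where $P_i$ consists of the first $i$ columns of $P$.*

*Proof.* These centers belong to the barriers $X\mapsto F_D(P^TXP)$. Theorem 10 with $p_i(X,P)=\Delta_i(P^TXP)$ gives the first statement and (a).

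The Taylor coefficients of $\Delta_i(P^TX(t^\rho,I)P)$ are polynomials in $P$. So $m_i$ is minimal exactly where the first coefficient that is not identically zero does not vanish. This set is open and dense. Hence $m_i$ is locally constant at its points and at no others, which proves (b).

For (c), we have $\rho=1$. By Theorem 7 and (2.3), we may compute $m_i$ along $(1-t)X^*+t\hat X$. Since $P_i^T\hat XP_i\succ0$, the order of
$$\det\bigl((1-t)P_i^TX^*P_i+tP_i^T\hat XP_i\bigr)$$
is the nullity of $P_i^TX^*P_i$. This nullity is $i-\operatorname{rank}(X^*P_i)$. □

The matrices $P$ allowed in [5, Theorem 11] satisfy $\operatorname{rank}(X^*P_i)=\min\{i,\operatorname{rank}X^*\}$. Chua notes that his Theorem 11 does not in general imply his Theorem 9. Both are cases of Theorem 14.

### 3.4. AHO Weighted Centers for SDP

For $\nu>0$ and $W\in\mathbb S^n_{++}$, there is a unique strictly feasible pair with
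$$XS+SX=2\nu W,\tag{3.3}$$
and it depends analytically on $(\nu,W)$; see [14] and [13, Proposition 5.1]. These centers are not defined through a barrier, so we need a separate nonsingularity lemma. Its treatment of the diagonal blocks is the standard argument for the AHO direction (cf. [19]).

Fix a partition of $\{1,\dots,n\}$ into consecutive blocks. For a square matrix $E$, let $\mathcal T(E)$ be the symmetric matrix with blocks $E_{ab}$ for $a<b$ and $E_{aa}+E_{aa}^T$ on the diagonal.

**Lemma 15.** *Let $Y,Z\in\mathbb S^n_{++}$ be such that $\mathcal T(YZ)$ is block diagonal and positive definite. If $G,H\in\mathbb S^n$ satisfy $G\bullet H=0$ and $\mathcal T(GZ+YH)=0$, then $G=H=0$.*

*Proof.* Choose a block lower triangular $L$, with identity diagonal blocks, such that $L^{-1}YL^{-T}$ is block diagonal. Replace $(Y,G,Z,H)$ by
$$(L^{-1}YL^{-T},\ L^{-1}GL^{-T},\ L^TZL,\ L^THL).$$
This conjugates the block lower triangular matrices $YZ$ and $GZ+YH$ by $L$, and leaves their diagonal blocks unchanged. So the hypotheses are preserved. Now $Z=Y^{-1}(YZ)$ is block lower triangular and symmetric, hence block diagonal. Write $Y_a$ and $Z_a$ for the diagonal blocks.

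For $a<b$ we have $G_{ab}Z_b+Y_aH_{ab}=0$, and thus
$$G_{ab}\bullet H_{ab}=-\|Y_a^{-1/2}G_{ab}Z_b^{1/2}\|_F^2.$$
On the diagonal, $Y_aH_{aa}+H_{aa}Y_a=-(Z_aG_{aa}+G_{aa}Z_a)$. Write $G_{aa}=Y_aB+BY_a$ with $B$ symmetric. Then
$$\begin{aligned}G_{aa}\bullet H_{aa}&=-(Z_aB+BZ_a)\bullet(Y_aB+BY_a)\\&=-2\operatorname{tr}(Y_aBZ_aB)-\operatorname{tr}\bigl(B(Y_aZ_a+Z_aY_a)B\bigr),\end{aligned}$$
which is negative unless $B=0$. Since $G\bullet H=0$, all blocks of $G$ vanish. The block equations then give $H=0$. □

**Theorem 16.** *For the SDP pair (3.1), every AHO weighted central path has ramification index exactly $\rho$. The solution of (3.3) with $\nu=t^\rho$, extended to $t=0$ by its limit, is analytic in $(t,W)\in\mathbb R_+\times\mathbb S^n_{++}$.*

*Proof.* If $XSv=\lambda v$ for a real unit vector $v$, then (3.3) gives $\lambda=\nu v^TWv$. Hence
$$\lambda_{\min}(XS)\ge\nu\lambda_{\min}(W),\qquad X\bullet S=\nu\operatorname{tr}W.\tag{3.4}$$

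*Joint analyticity.* By Rellich's theorem [10, Section II.6], an analytic arc of symmetric matrices has an analytic orthogonal diagonalization. Thus
$$X(t^\rho,I)=Q(t)\operatorname{Diag}\bigl(t^{k_i}u_i(t)\bigr)Q(t)^T,$$
with $Q$ and the $u_i$ analytic, $u_i(0)>0$, and integers $0\le k_1\le\dots\le k_n$. For small $\tau\ne0$ of either sign, put
$$\nu=\tau^{2\rho},\quad R=Q(\tau^2)\operatorname{Diag}(\tau^{k_i}),\quad X=RYR^T,\quad S=\nu R^{-T}ZR^{-1}.$$
The ordinary central path corresponds to $(Y,Z)=(U,U^{-1})$, where $U=\operatorname{Diag}(u_i(\tau^2))$.

Let $\Pi(\tau)$ be the orthogonal projector onto $R^{-1}\mathcal LR^{-T}$. It is bounded and rational in the entries of $R$, so it extends analytically to $\tau=0$. The linear constraints and (3.3) are equivalent to
$$\begin{aligned}(\mathrm{Id}-\Pi)(Y-U)+\Pi(Z-U^{-1})&=0,\\(YZ)_{ij}+\tau^{2(k_j-k_i)}(YZ)_{ji}&=2\tau^{k_j-k_i}\bigl(Q(\tau^2)^TWQ(\tau^2)\bigr)_{ij}\quad(i\le j).\end{aligned}\tag{3.5}$$
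This is a square system in $(Y,Z)$, analytic also at $\tau=0$.

Fix $W=W_0$. The first equation gives $(Y-U)\bullet(Z-U^{-1})=0$, that is,
$$Y\bullet U^{-1}+U\bullet Z=\operatorname{tr}W_0+n.$$
So $Y$ and $Z$ stay bounded as $\tau\downarrow0$. Let $(Y_0,Z_0)$ be a limit point. It solves (3.5) at $\tau=0$, and both matrices are positive definite by (3.4).

Partition the indices by the values of $k_i$. At $\tau=0$, the second equation says that $\mathcal T(YZ)$ equals the block diagonal part of $2Q(0)^TW_0Q(0)$. A pair $(G,H)$ in the kernel of the Jacobian satisfies $G\in\operatorname{Im}\Pi(0)$, $H\in\operatorname{Ker}\Pi(0)$ and $\mathcal T(GZ_0+Y_0H)=0$. By Lemma 15, the Jacobian is nonsingular.

The Implicit Function Theorem gives an analytic positive definite solution $(Y,Z)(\tau,W)$ near $(0,W_0)$. By uniqueness, it represents the AHO center for all small $\tau\ne0$. So $X$ is analytic in $(\tau,W)$, as is $\tau^NS$ for some $N$. By (3.2) and (D), $S$ is analytic too. The values $\tau$ and $-\tau$ give the same $\nu$, and hence the same center. Thus $(X,S)$ is analytic in $(\tau^2,W)$.

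*Minimality of $\rho$.* For any primal feasible $X'$,
$$0\le S\bullet X'=\nu\operatorname{tr}W+\ell(X')-\ell(X).$$
Taking $X'$ optimal gives $\ell(X)\le\nu\operatorname{tr}W$. By (3.4), $X^{-1}\preceq S/(\nu\lambda_{\min}(W))$. Lemma 1(a,b), applied to $-\log\det$, now yields
$$|X'-X|_X\le2n+2+X^{-1}\bullet X'\le2n+2+\frac{\operatorname{tr}W+\ell(X')/\nu}{\lambda_{\min}(W)}.$$
So the primal AHO path with $\nu=t^k$ is $k$-centered. If it is analytic, then $\rho$ divides $k$ by Theorem 5. □

In particular, the common exponent of [13, Theorem 1] equals the index of the unweighted central path, whatever the radius of the ball of weights. Also, each derivative of the reparametrized paths is bounded uniformly over compact sets of $(t,W)$.

## 4. Conclusion

For a linear objective with bounded sublevel sets over a convex region that has a rational barrier, the ramification index $\rho$ belongs to the problem itself. All rational barriers share it, and it equals one exactly under strict complementarity.

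For primal-dual strictly feasible SDP problems, this has two consequences.

1. All Cholesky, extended Cholesky and AHO weighted central paths have index $\rho$. Any bound on the index of the ordinary central path, such as that of [2], therefore applies to all of them.
2. The Cholesky and AHO weighted centers are jointly analytic in $\nu^{1/\rho}$ and the weights. The extended centers are also analytic in the change of basis at $\nu=0$ exactly where the orders $m_i$ are locally constant.

We have treated feasible paths only, and we make no claim about the convergence rate of any particular algorithm.
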